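\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Universal Sampling Theorem for\\ White Gaussian Networks with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shannon's formula tells how much power a white Gaussian channel loses when it is operated with only $\nu$ samples per second. For a network with relaying, interference or feedback, the capacity region is usually unknown in both continuous and discrete time, and the known sampling theorems for feedback channels concern the mutual information of one fixed encoder. This paper bounds the loss for every white Gaussian network with average power constraints in which no linear combination of the observations gives a noiseless view of the inputs. We prove that sampling at rate $\nu$ costs at most a factor $1+s/\nu$ in power, where $s$ is the largest total received signal-to-noise ratio that the constraints allow. The bound holds for every $\nu$, for capacity regions and for distortion regions of memoryless sources, with unrestricted block length and no smoothness assumption on the continuous-time encoders. For distortion regions it is optimal to first order as $s/\nu\to0$: we exhibit broadcast networks that lose twice as much as Shannon's formula predicts. For capacity regions the first-order coefficient is optimal up to a factor of two. The same method bounds the costs of amplitude limits and of one-bit receivers.
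\end{abstract}

\section{Introduction} \label{intro}

A white Gaussian channel with average power $P$ and unit noise density has capacity $P/2$. If the transmitter and the receiver work with $\nu$ samples per second, the capacity drops~\cite{sh48,sh49} to
\begin{equation} \label{shannon}
\frac{\nu}{2}\log\left(1+\frac{P}{\nu}\right).
\end{equation}
With $x=P/\nu$, sampling therefore has the same effect as dividing the power by
\begin{equation} \label{shannon-loss}
\frac{x}{\log(1+x)}=1+\frac{x}{2}+O(x^2).
\end{equation}
This statement compares the best sampled code with the best of all codes, and the sampling rate that it calls for depends on the signal-to-noise ratio (SNR) alone.

The derivation of (\ref{shannon-loss}) consists of computing two capacities and comparing them. The same route has been taken for other channels whose capacity regions are known, notably in the theory of the wideband slope~\cite{ve02,ctv04}. It is not available for the relay channel, the interference channel or the broadcast channel with feedback. Moreover, once a node may react to what it has just received, the expansion of signals in a band-limited basis no longer respects causality. The network then has to be described by a stochastic differential equation, as in the work of Kadota, Zakai and Ziv~\cite{kzz71}.

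Liu and Han~\cite{lh18} connected this description with discrete time. For a point-to-point feedback channel and a fixed encoder satisfying regularity conditions, they proved that the mutual information of the sampled channel, and that of its Euler--Maruyama approximation, converge to the continuous-time mutual information. Han and Shamai~\cite{hs22} obtained rates of convergence, with constants that depend on the input spectrum or on the encoder. In~\cite{lh19}, Liu and Han proposed the principle that a continuous-time Gaussian feedback channel is equivalent to a discrete-time one at low SNR, and used it as a guide to several multi-user capacity regions. They pointed out that the principle is heuristic at the level of capacity, since a power constraint does not imply their regularity conditions. In fact no sampling rate suits all encoders of a given power, because an encoder may oscillate arbitrarily fast.

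In this paper we prove the principle for networks, in a form that holds at every sampling rate. Let $\cC(P)$ be the capacity region of a continuous-time white Gaussian network with power vector $P$, and let $\cC_\nu(P)$ be its capacity region when all nodes work with $\nu$ samples per second. We allow any number of nodes and antennas, correlated noises, and perfect or noisy instantaneous feedback. The only networks excluded are those in which some linear combination of the observations depends on the inputs and contains no noise. Our main result is
\begin{equation} \label{main-intro}
\frac{1}{1+s(P)/\nu}\,\cC(P)\subset\cC_\nu(P)\subset\cC(P),
\end{equation}
where $s(P)$, defined in (\ref{snr}), is the total received SNR under coherent transmission. The same power factor $1+s(P)/\nu$ applies to the transmission of correlated memoryless sources under distortion criteria.

One might expect that a better argument would replace this factor by (\ref{shannon-loss}). For distortion regions this is false. We show that, for small $x=s(P)/\nu$, the smallest factor valid for all networks lies between $1+x-O(x^{9/8})$ and $1+x$. For capacity regions we only know that the best coefficient of $x$ lies between $1/2$ and $1$.

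The proof of (\ref{main-intro}) runs many copies of a given continuous-time code at once and superposes them with random spreading sequences, which are drawn afresh at every step of the interaction. Each copy then sees the original network with some extra Gaussian noise. The size of this noise depends on the power of the code, but not on its bandwidth or on its use of feedback. The factor $1+x$ is the familiar loss of the matched filter in randomly spread CDMA~\cite{vs99,th99}. The closest earlier argument that we know for general networks is that of Shomorony and Avestimehr~\cite{sa13}, who interleave copies of a code and mix them by a unitary transform to show that Gaussian noise is the worst additive noise. Their transformation preserves the number of channel uses, whereas ours has to reduce it by an unbounded factor. We also use the linearization of Bussgang~\cite{bu52} and a Gaussian conditioning step of the kind used in~\cite{bm11}.

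The lower bound is a converse for broadcasting a Gaussian source with bandwidth mismatch, a problem for which other outer bounds were given in~\cite{rfz06,tds11}. It follows the evolution of posterior covariance matrices, in the manner of stochastic localization~\cite{el13} and of its use for deficits in Gaussian inequalities~\cite{mi21}.

Section~\ref{notations} describes the model and recalls the facts that we need. Section~\ref{results} states the sampling theorem, a more general emulation theorem behind it, and the lower bound. Section~\ref{applications} gives applications to energy per bit, amplitude limits and one-bit receivers. The two longer proofs occupy Sections~\ref{proof-emulation} and~\ref{proof-sharp}.

\section{Notations and Preliminaries} \label{notations}

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\preceq$ for the positive semidefinite order.

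A \emph{white Gaussian network} has nodes $k=1,\dots,m$. Node $k$ sends $X_k(t)\in\RR^{p_k}$, where $p_k=0$ for a node that only listens. With $X=(X_1,\dots,X_m)$, the network is
\begin{equation} \label{network}
Y(t)=\int_0^t GX(r)\,dr+B(t),\qquad Y_k(t)=A_kY(t).
\end{equation}
Here $B$ is a standard Brownian motion in $\RR^d$, the matrices $G,A_1,\dots,A_m$ are fixed, and node $k$ observes $Y_k$. Two nodes may observe the same signal, which is how perfect feedback is modeled. Any system of observations with gain matrix $H$ and noise covariance $\Sigma$ can be written in this form, provided that the range of $H$ lies in the range of $\Sigma$.

In a \emph{code} of duration $T$, node $k$ starts with data $S_k$, where $S=(S_1,\dots,S_m)$ is independent of $B$, and sends
\begin{equation} \label{encoder}
X_k(t)=g_k(t,S_k,Y_{k,0}^t),\qquad Y_{k,0}^t\triangleq\{Y_k(r):0\le r\le t\}.
\end{equation}
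At time $T$ it outputs a decision, which is a measurable function of $(S_k,Y_{k,0}^T)$ taking finitely many values. We assume only that the $g_k$ are progressively measurable and that (\ref{network})--(\ref{encoder}) has a weak solution with finite expected energy. The code is evaluated under this solution. It has \emph{powers at most} $P=(P_k)$ if
$$
\frac1T\,\EX\int_0^T|X_k(t)|^2dt\le P_k\quad\text{for all }k.
$$
We always take $P_k>0$, and statements about powers refer to the nodes with $p_k>0$.

A code is \emph{sampled at rate} $\nu$ if $\nu T$ is an integer, the inputs are constant on each interval $[i/\nu,(i+1)/\nu)$, and all encoders and decisions use the observations only at multiples of $1/\nu$. Normalizing the increments of $Y$, we see that such a code is a code for the discrete-time network
\begin{equation} \label{discrete}
y_i=Gx_i+z_i,\qquad z_i\sim\cN(0,I),\qquad i=1,\dots,\nu T,
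\end{equation}
with power $P_k/\nu$ per use, in which $x_{k,i}$ is a function of $S_k$ and $A_ky_1,\dots,A_ky_{i-1}$.

We consider two kinds of tasks.
\begin{itemize}
\item \emph{Messages.} There are finitely many independent uniform messages. Each is known to a fixed set of nodes and demanded by another. The capacity region $\cC(P)$ consists of the rate vectors, in nats per second, that are attained or exceeded in the limit by codes with $T\to\infty$, powers at most $P$ and vanishing error probability.
\item \emph{Sources.} The data are $\lfloor\kappa T\rfloor$ i.i.d.\ letters, each with one component per node and an arbitrary joint law. Each node outputs one reproduction per letter. There are finitely many nonnegative distortion functions of a letter and its reproductions, each having finite expectation when the reproductions are held fixed. The distortion region $\cD(P)$ consists of the vectors that bound from above the limiting expected average distortions of codes with $T\to\infty$ and powers at most $P$.
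\end{itemize}
Restricting to codes sampled at rate $\nu$ gives $\cC_\nu(P)$ and $\cD_\nu(P)$. All four regions are closed, by a diagonal argument. Replacing $Y(t)$ by $Y(ct)/\sqrt c$ shows that
\begin{equation} \label{scaling}
\cC(cP)=c\,\cC(P),\qquad c>0.
\end{equation}

We will often \emph{pad} a code, by appending a silent period of length $o(T)$ and giving a fixed reproduction to the additional letters. Padding does not change the limiting rates or distortions. It removes an excess factor $1+o(1)$ in the powers, and it lets us assume that the power constraints hold strictly.

The \emph{total SNR} of the network is
\begin{equation} \label{snr}
s(P)\triangleq\max\{|Gx|^2:\ |x_k|^2\le P_k\text{ for all }k\}.
\end{equation}
For a matrix $Q\succeq0$ with diagonal blocks $Q_{kk}$ of size $p_k$,
\begin{equation} \label{snr-bound}
\tr Q_{kk}\le P_k\text{ for all }k\quad\Longrightarrow\quad GQG^\T\preceq s(P)I.
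\end{equation}
Indeed, write $G=(G_1,\dots,G_m)$ and $Q=\EX[XX^\T]$. For a unit vector $v$, the $L^2$ norm of $v^\T GX$ is at most $\sum_k|G_k^\T v|\sqrt{P_k}$. This sum is the maximum of $v^\T Gx$ over the set in (\ref{snr}), so it is at most $\sqrt{s(P)}$.

We use Girsanov's theorem in the following form~\cite{ks91,ls01}. Let $\mu_0$ be the product of the law of $S$ and the Wiener measure. Suppose that $\int_0^T|g|^2dt$ is bounded by a constant over all data and paths, where $g=(g_1,\dots,g_m)$. Then (\ref{network})--(\ref{encoder}) has a weak solution, the law $\mu_g$ of $(S,Y)$ is unique, and
\begin{equation} \label{girsanov}
\frac{d\mu_g}{d\mu_0}=\exp\left(\int_0^T(Gg)^\T dY-\frac12\int_0^T|Gg|^2dt\right).
\end{equation}
For two such encoders, the relative entropy is consequently
\begin{equation} \label{kl}
D(\mu_g\|\mu_{g'})=\frac12\,\EX_{\mu_g}\int_0^T|G(g-g')|^2dt.
\end{equation}

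Finally, let $S$ be a standard Gaussian vector and $X$ a bounded vector-valued function of $S$. Let $Y_\gamma=\sqrt\gamma X+Z$ and $W_\tau=\sqrt\tau S+Z'$, with independent standard Gaussian noises. Denote by $C_X$, $C_S$ and $\Gamma$ the conditional covariance of $X$, that of $S$, and the conditional cross-covariance of $S$ and $X$, given $(Y_\gamma,W_\tau)$. The I-MMSE relation~\cite{gsv05} and its second-order version~\cite{pp09} read
\begin{gather}
2\partial_\gamma I(S;Y_\gamma,W_\tau)=\EX\tr C_X,\qquad 2\partial_\tau I(S;Y_\gamma,W_\tau)=\EX\tr C_S, \label{immse}\\
\partial_\gamma\EX\tr C_X=-\EX|C_X|^2,\qquad\partial_\gamma\EX\tr C_S=-\EX|\Gamma|^2,\qquad\partial_\tau\EX\tr C_S=-\EX|C_S|^2. \label{hessian}
\end{gather}

\section{Sampling Theorems for Networks} \label{results}

\subsection{Approximation of a Given Code}

We first allow the sampling rate to depend on the code. The next lemma plays the role of the approximation theorem of~\cite{lh18}. It needs no Lipschitz condition, because we are free to modify the encoders.

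\begin{lem} \label{approx}
For every code and every $\varepsilon>0$, there is a code of the same duration, sampled at some finite rate, with the following properties. Its encoders are bounded, its decisions take values in the same finite sets, and its powers exceed the original ones by at most $\varepsilon$. The joint law of the data and the decisions changes by at most $\varepsilon$ in total variation.
\end{lem}

\begin{proof}
Let $\mu$ be the law of $(S,Y)$, and let $e_k=\int_0^T|g_k|^2dt$, regarded as a function of the data and the path. For $M>0$, set
$$
g_k^M(t)=g_k(t)\,\mathbf 1\Big\{\int_0^t|g_k|^2dr<M\Big\},\qquad E_M=\{\max_k e_k<M\}.
$$
We claim that $\mu$ and $\mu_{g^M}$ agree on $E_M$. On the original probability space, let $\sigma$ be the first time at which the energy of some node reaches $M$, or $T$ if there is none. Put $\tilde Y(t)=\int_0^{t\wedge\sigma}GX\,dr+B(t)$. By Novikov's criterion and Girsanov's theorem, $(S,\tilde Y)$ has law $\mu_0$ under an equivalent measure $\tilde\PX$. Since $\tilde Y=Y$ up to time $\sigma$, the events $\{(S,Y)\in E_M\}$ and $\{(S,\tilde Y)\in E_M\}$ coincide. On this event $\tilde Y=Y$, and $d\PX/d\tilde\PX$ is the density (\ref{girsanov}) for $g^M$. This proves the claim.

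It follows that replacing $g$ by $g^M$ changes the law by at most $\mu(E_M^c)$ in total variation, and raises the expected energy of a node by at most $M\mu(E_M^c)$. Both quantities tend to $0$, since $\max_ke_k$ is integrable. Fix a large $M$.

In $L^2(\mu_{g^M}\times dt)$, the process $g_k^M$ is a limit of bounded step processes with jumps at dyadic multiples of $T$, adapted to the filtration of $(S_k,Y_k)$. By path continuity and martingale convergence, the value on each step can be taken to be a bounded function of $S_k$ and finitely many dyadic samples of $Y_k$ up to the beginning of that step. Set each approximant to zero from the first step on which its energy would exceed $M+1$. This happens with probability tending to $0$, and on that event both the modified approximant and $g_k^M$ have energy at most $M+1$. So the modified approximants $g'$ still converge to $g^M$ in $L^2$.

By (\ref{kl}) and Pinsker's inequality, $\mu_{g'}\to\mu_{g^M}$ in total variation. The energies are bounded by $M+1$, so their expectations converge as well. Finally, by martingale convergence, each decision agrees with a function of $S_k$ and finitely many dyadic samples of $Y_k$ outside an event of arbitrarily small $\mu_{g^M}$-probability. A common refinement of the grids gives the required code.
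\end{proof}

As $\varepsilon\to0$, the error probability converges to that of the original code. So do the expected distortions, since they are dominated by a maximum over finitely many decisions, which is an integrable function of $S$.

\subsection{Sampling at a Prescribed Rate}

Lemma~\ref{approx} gives no control over the sampling rate. Our main result is that the rate can be prescribed in advance.

\begin{thm} \label{main}
For every network of the form (\ref{network}), every power vector $P$ and every $\nu>0$, with $\lambda=1+s(P)/\nu$, we have
$$
\lambda^{-1}\cC(P)=\cC(P/\lambda)\subset\cC_\nu(P)\subset\cC(P)
$$
for every message task, and
$$
\cD(P/\lambda)\subset\cD_\nu(P)\subset\cD(P)
$$
for every source task.
\end{thm}

We derive this from a statement that also allows nonlinear devices at the nodes. A \emph{front end} for (\ref{discrete}) consists of measurable maps $\varphi_k:\RR^{p_k}\to\RR^{p_k}$ and $\psi:\RR^d\to\RR^d$ of at most linear growth, such that $A_k\psi(y)$ is a function of $A_ky$ for every $k$. A sampled code \emph{uses} this front end if every input of node $k$ is either zero or a value of $\varphi_k$, and node $k$ makes use of its observations only through the vectors $A_k\psi(y_i)$. We write $\varphi(u)=(\varphi_1(u_1),\dots,\varphi_m(u_m))$.

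\begin{thm} \label{emulation}
Fix $P$, $\nu$ and $\lambda>0$. Suppose that for every positive definite $Q$ with $\tr Q_{kk}=P_k$ for all $k$, there is a front end with the following property. If $U\sim\cN(0,Q/\nu)$ and $Z\sim\cN(0,I)$ are independent and $R=\psi(G\varphi(U)+Z)$, then
\begin{equation} \label{front-end}
\EX|\varphi_k(U_k)|^2\le P_k/\nu,\qquad\EX[RU^\T]=GQ/\nu,\qquad\EX[RR^\T]\preceq\lambda I.
\end{equation}
Then every point of $\cC(P/\lambda)$, and every point of $\cD(P/\lambda)$, is achieved by codes that are sampled at rate $\nu$, have powers at most $P$, and use these front ends.
\end{thm}

\begin{proof}
See Section~\ref{proof-emulation}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A sampled code is a code, which gives the inclusions on the right, and the equality is (\ref{scaling}). For the remaining inclusions, let $\varphi$ and $\psi$ be the identity maps. Then $R=GU+Z$, so the first two conditions in (\ref{front-end}) hold. By (\ref{snr-bound}),
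$$
\EX[RR^\T]=I+GQG^\T/\nu\preceq(1+s(P)/\nu)I. \qedhere
$$
\end{proof}

\begin{rem}
The codes constructed in Section~\ref{proof-emulation} proceed in long rounds, and the inputs of a round depend only on earlier rounds. A fixed gap between rounds costs nothing in the limit. So Theorem~\ref{main} remains true if the sampled encoders receive their observations with any fixed delay, although the continuous-time encoders react instantly. The construction lengthens the code, and we make no claim about end-to-end delay.
\end{rem}

\subsection{Sharpness of the Power Factor}

For a single link, $s(P)=P$. By (\ref{shannon-loss}), the order $1/\nu$ in Theorem~\ref{main} cannot be improved, and its coefficient could at best be halved. The next theorem shows that, for source tasks, the coefficient cannot be reduced at all.

\begin{thm} \label{sharp}
There are absolute constants $x_0,c_0>0$ with the following property. Whenever $x=P/\nu\le x_0$, there is a network with one transmitter and $s(P)=P$, together with a source task, for which
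$$
\lambda\ge1\ \text{ and }\ \cD(P/\lambda)\subset\cD_\nu(P)\qquad\Longrightarrow\qquad\lambda\ge1+x-c_0x^{9/8}.
$$
The network is a physically degraded broadcast channel without feedback, with $\lceil x^{-3}\rceil$ receivers. Each receiver reproduces the same Gaussian source under squared error.
\end{thm}

\begin{proof}
See Section~\ref{proof-sharp}.
\end{proof}

\section{Applications of Our Results} \label{applications}

\paragraph{Continuous time and low SNR.}
The region $\cC_1(P)$ is the usual capacity region, per channel use, of the discrete-time network (\ref{discrete}). Theorem~\ref{main} and (\ref{scaling}) give
\begin{equation} \label{low-snr}
\frac{1}{1+t\,s(P)}\,\cC(P)\subset\frac1t\,\cC_1(tP)\subset\cC(P),\qquad t>0.
\end{equation}
Letting $t\to0$ proves the equivalence proposed in~\cite{lh19} for all networks of the form (\ref{network}). In addition, a discrete-time outer bound at any single SNR yields an outer bound for all continuous-time codes.

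For a multiple access channel with unit gains, $s(P)=(\sum_k\sqrt{P_k})^2$. For a broadcast channel with gains $h_j$ and independent noises, $s(P)=P\sum_jh_j^2$. These values are the same with or without feedback, since $s(P)$ does not depend on the matrices $A_k$.

\paragraph{Energy per bit.}
Fix a direction $\mathbf r$ in rate space, and put
$$
c(t)=\sup\{b:b\mathbf r\in\cC_1(tP)\},\qquad c_*=\sup\{b:b\mathbf r\in\cC(P)\}.
$$
If $0<c_*<\infty$, then (\ref{low-snr}) gives
$$
c_*t-c_*s(P)t^2\le\frac{c_*t}{1+t\,s(P)}\le c(t)\le c_*t.
$$
Thus the energy per bit is within a factor $1+t\,s(P)$ of its infimum, even when that infimum is unknown. The vanishing wideband slope that occurs for noncoherent fading channels~\cite{ve02} cannot be caused by relaying, interference or feedback in a white Gaussian network.

\paragraph{Amplitude limits.}
Some good schemes at low SNR are bursty. An example is compress-and-forward relaying with time sharing~\cite{emz06}. The next corollary shows that a moderate peak-to-average ratio always suffices.

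\begin{cor} \label{peak}
Suppose that every transmitting node has a scalar input. Let $\alpha\ge1$, let $\xi\sim\cN(0,1)$, and put $\eta=\max\{2/\pi,\ \PX(|\xi|\le\alpha)^2\}$. With $\lambda=(1+s(P)/\nu)/\eta$, the regions $\cC(P/\lambda)$ and $\cD(P/\lambda)$ are achieved by codes that are sampled at rate $\nu$, have powers at most $P$, and always satisfy $|X_k(t)|\le\alpha\sqrt{P_k}$.
\end{cor}

\begin{proof}
Let $f$ be the sign function or the clipping function at $\pm\alpha$, whichever gives $\EX[\xi f(\xi)]=\sqrt\eta$. In both cases $|f|\le\alpha$ and $\EX f(\xi)^2\le1$. With $\sigma_k^2=P_k/\nu$, take $\varphi_k(u)=\sigma_kf(u/\sigma_k)$ and $\psi(y)=y/\sqrt\eta$. Since $\EX[U\mid U_k]$ is linear in $U_k$, we have $\EX[\varphi(U)U^\T]=\sqrt\eta\,Q/\nu$. This gives the second condition in (\ref{front-end}). The third follows from (\ref{snr-bound}), applied to $\nu\,\EX[\varphi(U)\varphi(U)^\T]$.
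\end{proof}

For instance, with peak amplitude $3\sqrt{P_k}$ and $\nu=50\,s(P)$, every such network operates within $0.11$ dB of its unrestricted continuous-time limit.

\paragraph{One-bit receivers.}
On a single link at low SNR, keeping only the sign of each sample costs a factor $\pi/2$ in power; see, e.g.,~\cite{kl13}. In the limit of fast sampling, a network never loses more.

\begin{cor} \label{one-bit}
Suppose that every node observes a subset of the coordinates of $Y$. With $\lambda=\frac\pi2(1+s(P)/\nu)$, the regions $\cC(P/\lambda)$ and $\cD(P/\lambda)$ are achieved by codes that are sampled at rate $\nu$, have powers at most $P$, and use only the signs of the observed increments.
\end{cor}

\begin{proof}
Let $\varphi$ be the identity. Let $\Sigma=I+GQG^\T/\nu$, let $\Omega$ be the corresponding correlation matrix, and put $\psi_i(y)=\sqrt{\pi\Sigma_{ii}/2}\,\sgn y_i$. Regressing $U$ on the $i$-th coordinate of $GU+Z$ gives $\EX[RU^\T]=GQ/\nu$. By the arcsine formula,
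$$
\EX[R_iR_j]=\sqrt{\Sigma_{ii}\Sigma_{jj}}\,\arcsin\Omega_{ij}=\Sigma_{ij}\sum_{l\ge0}b_l\,\Omega_{ij}^{2l},\qquad b_l\ge0,\quad\sum_lb_l=\frac\pi2.
$$
Each matrix $(\Omega_{ij}^{2l})$ is positive semidefinite with unit diagonal. Since $\Sigma\preceq(1+s(P)/\nu)I$, the Schur product theorem gives $\EX[RR^\T]\preceq\lambda I$.
\end{proof}

\section{Proof of Theorem~\ref{emulation}} \label{proof-emulation}

Fix a point of $\cC(P/\lambda)$ or $\cD(P/\lambda)$, and fix a small $\varepsilon>0$. By padding and Lemma~\ref{approx}, there is a sampled code with bounded encoders, duration $T\ge1/\varepsilon$ and powers strictly below $P/\lambda$, which attains this point to within $\varepsilon$. For a message task, its error probability is at most $\varepsilon$. We call it the \emph{base code}, and write it in the form (\ref{discrete}):
$$
y_i=Gx_i+z_i,\qquad x_{k,i}=f_{k,i}(S_k,A_ky_1,\dots,A_ky_{i-1}),\qquad i=1,\dots,n.
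$$
The number $n$ may be far larger than $\nu T$.

Let $Q_i=\EX[x_ix_i^\T]$. Since the power constraints hold strictly, adding a positive diagonal matrix to $(\lambda/T)\sum_iQ_i$ gives a positive definite $Q$ with
\begin{equation} \label{choice-Q}
Q\succeq\frac\lambda T\sum_{i=1}^nQ_i,\qquad\tr Q_{kk}=P_k.
\end{equation}
Take the front end for this $Q$, and let $\Sigma_R=\EX[RR^\T]$ be the matrix in (\ref{front-end}).

\medskip
{\bf Step 1.} We first describe a scheme in which the nodes share some randomness. This randomness will be removed in Step 3.

Fix an integer $J\ge n/\varepsilon$. We run $JL$ copies of the base code on independent copies of its data, where $L\to\infty$ and everything else stays fixed. The copies form $J$ groups of size $L$. There are $J+n-1$ rounds, each of $N=\lceil\nu TL\rceil$ channel uses, and group $b$ performs its $i$-th step in round $b+i-1$. In any one round, therefore, the active groups perform distinct steps. Let $\mathcal I\subset\{1,\dots,n\}$ be the set of these steps.

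At the beginning of a round, node $k$ computes the next input $x_k^\ell$ of every active copy $\ell$. It does so by applying the base encoder to the data of that copy and to the outputs emulated for it so far. The shared randomness of the round consists of the following independent variables, for all active $\ell$ and all $j=1,\dots,N$:
$$
w_{\ell j}\sim\cN(0,1),\qquad U_j^0\sim\cN\Big(0,\ \frac Q\nu-\frac{\lambda}{\nu T}\sum_{i\in\mathcal I}Q_i\Big),\qquad\zeta^\ell\sim\cN\Big(0,\ I-\frac{\Sigma_R}{\lambda}\Big).
$$
The two covariance matrices are positive semidefinite by (\ref{choice-Q}) and (\ref{front-end}). Define
\begin{equation} \label{spread}
U_j=\sqrt{\frac\lambda N}\sum_{\ell\text{ active}}w_{\ell j}x^\ell+U_j^0.
\end{equation}
Node $k$ knows the $k$-th block $U_{k,j}$ of this vector, and sends $\varphi_k(U_{k,j})$ in the $j$-th channel use. Let $R_j=\psi(G\varphi(U_j)+Z_j)$, where $Z_j$ is the channel noise. The emulated output of copy $\ell$ is
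\begin{equation} \label{despread}
y^\ell=\frac1{\sqrt{\lambda N}}\sum_{j=1}^Nw_{\ell j}R_j+\zeta^\ell.
\end{equation}
Node $k$ knows every $A_kR_j$, so it can compute $A_ky^\ell$ at the end of the round. After the last round, the nodes apply the base decision rules to each copy.

\medskip
{\bf Step 2.} We now show that the copies behave as they would on the original network. Call the data and the emulated outputs of a copy its \emph{record}. We prove the following by induction on the rounds.

\begin{quote}
$(*)$ After any given round, the joint law of the records of two distinct copies converges in total variation, as $L\to\infty$, to the law of the corresponding records in two independent runs of the base code.
\end{quote}

The copies in a group are exchangeable and there are $J$ groups, so the convergence in $(*)$ is automatically uniform over pairs. Computing first and second moments, we see that $(*)$ implies a law of large numbers: the average over a group of a bounded measurable function of the record converges in $L^2$ to its mean under the base code.

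Before the first round, $(*)$ holds because the data are independent. Suppose that it holds before a given round, and let $\cF$ be the $\sigma$-algebra generated by everything that precedes this round. Given $\cF$, the $U_j$ are i.i.d.\ centered Gaussian vectors with covariance
$$
\hat Q=\frac\lambda N\sum_{\ell\text{ active}}x^\ell(x^\ell)^\T+\frac Q\nu-\frac\lambda{\nu T}\sum_{i\in\mathcal I}Q_i.
$$
The base encoders are bounded, so $\hat Q$ is bounded. By the law of large numbers just noted, $\hat Q\to Q/\nu$ in probability. In particular, with probability tending to one, $\hat Q$ is invertible and $|\hat Q^{-1}|$ is bounded by a constant. We work on this event.

Given $\cF$, the pairs $(U_j,R_j)$ are i.i.d., and their fourth moments are bounded because the front end has at most linear growth. The conditional means of $R_jU_j^\T$ and $R_jR_j^\T$ are integrals of fixed functions of polynomial growth against the density of $\cN(0,\hat Q)$. They are therefore continuous in $\hat Q$ at the nonsingular matrix $Q/\nu$. Chebyshev's inequality and (\ref{front-end}) give
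\begin{equation} \label{lln}
\hat G\triangleq\Big(\frac1N\sum_jR_jU_j^\T\Big)\hat Q^{-1}\to G,\qquad\hat\Sigma\triangleq\frac1N\sum_jR_jR_j^\T\to\Sigma_R
\end{equation}
in probability. The same argument shows that
\begin{equation} \label{power-lln}
\PX\Big(\frac1N\sum_j|\varphi_k(U_{k,j})|^2>(1+\varepsilon)\frac{P_k}\nu\Big)\to0.
\end{equation}

Next, condition on $\cF$ and on all pairs $(U_j,R_j)$ of the round. Given $\cF$ and the $U_j$, the $R_j$ are independent of the $w_{\ell j}$. By Gaussian regression in (\ref{spread}), the vectors $(w_{\ell j})_\ell$ are thus conditionally independent over $j$ and Gaussian, with means and covariances
$$
\sqrt{\frac\lambda N}\,U_j^\T\hat Q^{-1}x^\ell,\qquad\delta_{\ell\ell'}-\frac\lambda N(x^\ell)^\T\hat Q^{-1}x^{\ell'}.
$$
Substituting into (\ref{despread}), we find that the $y^\ell$ are conditionally jointly Gaussian. The mean of $y^\ell$ is $\hat Gx^\ell$, and the cross-covariance of $y^\ell$ and $y^{\ell'}$ is
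$$
\Big(\delta_{\ell\ell'}-\frac\lambda N(x^\ell)^\T\hat Q^{-1}x^{\ell'}\Big)\frac{\hat\Sigma}\lambda+\delta_{\ell\ell'}\Big(I-\frac{\Sigma_R}\lambda\Big).
$$
By (\ref{lln}), this matrix tends to $\delta_{\ell\ell'}I$ and $(\hat G-G)x^\ell$ tends to $0$, in probability.

Hence, for one or two given active copies, the total variation distance between the conditional law of their outputs and $\bigotimes_\ell\cN(Gx^\ell,I)$ tends to $0$ in probability. Being bounded, it also tends to $0$ in mean. The latter product is exactly the transition law of independent runs of the base code, and it depends only on the records of the copies concerned. The records of inactive copies do not change. This proves $(*)$ after the round.

\medskip
{\bf Step 3.} It remains to turn the scheme into a deterministic code. For large $L$, its duration $T'=(J+n-1)N/\nu$ satisfies
$$
JLT\le T'\le(1+2\varepsilon)JLT.
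$$
Let node $k$ fall silent as soon as its total energy would exceed $(1+\varepsilon)P_kT'$. By (\ref{power-lln}), this changes the scheme with probability tending to $0$. The powers are now at most $(1+\varepsilon)P$ for every value of the shared randomness.

Consider first a source task. We divide the letters among the copies and give a fixed reproduction to the remaining fraction $O(\varepsilon)$. Each distortion of a copy is dominated by a fixed integrable function of its data. By truncation and the law of large numbers of Step 2, its average over the copies converges in $L^1$ to the expected distortion of the base code. There are finitely many distortion functions. So for large $L$, one value of the shared randomness brings all the expected averages within $\varepsilon$ of those of the base code, and we fix this value.

Consider now a message task. Suppose that a message of the base code takes $M$ values, which we identify with $\mathbb Z_M$. A Hamming ball of radius $4\varepsilon JL$ in $\mathbb Z_M^{JL}$ has at most $2^{JL}M^{4\varepsilon JL}$ points. The greedy construction therefore gives an outer code of length $JL$, with minimum distance greater than $4\varepsilon JL$ and with at least $2^{-JL}M^{(1-4\varepsilon)JL}$ words.

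We encode each new message with such an outer code, add an independent uniform shared symbol to each coordinate, and give the $\ell$-th sum to copy $\ell$. The data of the copies are then independent and uniform, as Step 1 requires. By Step 2, with probability tending to one, at most a fraction $2\varepsilon$ of the copies contain an error. In that case every destination recovers its messages, by subtracting the shared symbols and decoding the outer codes. We fix a value of the shared randomness whose error probability is at most the average. The new message has rate at least
$$
\frac{(1-4\varepsilon)\log M-\log2}{(1+2\varepsilon)T}.
$$

In both cases, letting $\varepsilon\to0$ and padding completes the proof. \qed

\section{Proof of Theorem~\ref{sharp}} \label{proof-sharp}

The idea is that an encoder which is nearly optimal over a whole range of SNRs must act almost linearly. A linear encoder with $N$ outputs describes only an $N$-dimensional part of the source, and this causes a second loss as large as the one in (\ref{shannon-loss}). The following lemma makes this precise.

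\begin{lem} \label{converse}
There is an absolute constant $c_1$ with the following property. Let $0<x\le4^{-4}$, let $S\sim\cN(0,I_n)$, and let $X\in\RR^N$ be a bounded function of $S$ with $\EX|X|^2\le Nx$. Put $Y_\gamma=\sqrt\gamma X+Z$ and $u(\gamma)=\EX|\EX[S\mid Y_\gamma]|^2$. If
\begin{equation} \label{robust}
u(\gamma)\ge(1-x)\gamma Nx\quad\text{for all }\gamma\in[x^{1/4},1],
\end{equation}
then $u(1)\le Nx(1-x+c_1x^{9/8})$.
\end{lem}

\begin{proof}
Let $a=x^{1/4}\le1/4$. We use the notation of (\ref{immse})--(\ref{hessian}), and put
$$
\theta=\frac1{1+\tau},\qquad F=C_S-\theta I,
$$
$$
v(\gamma,\tau)=-\EX\tr F,\qquad e(\gamma,\tau)=\EX|F|^2,\qquad h(\gamma,\tau)=2I(S;Y_\gamma\mid W_\tau).
$$

{\bf Step 1.} We express the gap between $2I(S;Y_\gamma)$ and $u(\gamma)$ in terms of $e$.

By (\ref{immse}), $\partial_\tau h=-v$. Also $h\le\gamma\,\EX|X-\EX[X\mid W_\tau]|^2$, which tends to $0$ as $\tau\to\infty$ because $X$ is a function of $S$. By (\ref{hessian}), $\partial_\tau v=-2\theta v+e$, and $v(\gamma,0)=u(\gamma)$. Solving these equations gives
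\begin{align*}
v(\gamma,\tau)&=\theta^2u(\gamma)+\theta^2\int_0^\tau(1+t)^2e(\gamma,t)\,dt,\\
h(\gamma,\tau)&=\theta u(\gamma)+\theta\int_0^\tau(1+t)^2e(\gamma,t)\,dt+\int_\tau^\infty(1+t)e(\gamma,t)\,dt.
\end{align*}
Define $\Delta(\gamma)=\int_0^\infty(1+t)e(\gamma,t)\,dt$. Taking $\tau=0$ and using the Gaussian capacity bound, we obtain
\begin{equation} \label{deficit}
u(\gamma)+\Delta(\gamma)=2I(S;Y_\gamma)\le N\log(1+\gamma x).
\end{equation}
Since $\theta(1+t)\le1$ for $t\le\tau$, both $v-\theta^2u$ and $h-\theta u$ lie in $[0,\Delta]$. Together with (\ref{robust}) and (\ref{deficit}), this gives, for $\gamma\in[a,1]$ and all $\tau$,
\begin{equation} \label{near-linear}
\Delta(\gamma)\le\gamma Nx^2,\qquad|v-\theta^2\gamma Nx|\le\gamma Nx^2,\qquad|h-\theta\gamma Nx|\le\gamma Nx^2.
\end{equation}

{\bf Step 2.} We estimate the conditional covariances at a low SNR. Let $\langle\cdot\rangle$ denote the expectation with $\tau$ fixed and $\gamma$ drawn uniformly from $[a,2a]$.

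By (\ref{immse}) and (\ref{hessian}), $h$ is concave in $\gamma$, with $\partial_\gamma^2h=-\EX|C_X|^2$ and $h(0,\tau)=0$. So (\ref{near-linear}) yields
\begin{align*}
\partial_\gamma h(a,\tau)&\le\frac{h(a,\tau)}a\le(\theta+x)Nx,\\
\partial_\gamma h(2a,\tau)&\ge\frac{h(4a,\tau)-h(2a,\tau)}{2a}\ge(\theta-3x)Nx.
\end{align*}
Also $\partial_\gamma v=\EX|\Gamma|^2$. Therefore
\begin{equation} \label{moments}
\langle|C_X|^2\rangle\le\frac{4Nx^2}a,\qquad\langle|\Gamma|^2\rangle=\frac{v(2a,\tau)-v(a,\tau)}a\ge(\theta^2-3x)Nx.
\end{equation}
The function $b(\tau)=\langle|F|^2\rangle$ satisfies, again by (\ref{near-linear}),
\begin{equation} \label{b-bound}
\int_0^\infty(1+\tau)b(\tau)\,d\tau\le2aNx^2.
\end{equation}

Let $\Pi$ be the spectral projection of $C_X$ onto its eigenvalues greater than $a$, and let $\Gamma'=\Gamma(I-\Pi)$. A cross-covariance can be written as $\Gamma=C_S^{1/2}\Theta C_X^{1/2}$, where $\Theta$ has operator norm at most one. Since $C_S=\theta I+F$ and $\theta\le1$,
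$$
|\Gamma\Pi|^2=\tr(C_S\,\Theta C_X\Pi\Theta^\T)\le\tr(C_X\Pi)+|F||C_X|\le\frac{|C_X|^2}a+|F||C_X|.
$$
We subtract this from $|\Gamma|^2$, and use (\ref{moments}), the Cauchy--Schwarz inequality and $x=a^4$:
\begin{equation} \label{gamma-prime}
\langle|\Gamma'|^2\rangle\ge\Big(\theta^2-3x-\frac{4x}{a^2}\Big)Nx-\frac{2x}{\sqrt a}\sqrt{Nb(\tau)}\ge(\theta^2-7a^2)Nx-\sqrt{Nb(\tau)}.
\end{equation}

{\bf Step 3.} We show that raising the SNR to $1$ reduces the error within a subspace of dimension at most $N$.

Let $\Psi$ be the orthogonal projection onto the range of $\Gamma$. It is a function of $(Y_\gamma,W_\tau)$, and its rank is at most $N$. Add an observation $Y'=\sqrt{1-\gamma}X+Z''$ with independent noise. The pair $(Y_\gamma,Y')$ is equivalent to $Y_1$. So the conditional covariance of $S$ given $(Y_\gamma,Y',W_\tau)$ is $\theta I+F_1$, where $\EX|F_1|^2=e(1,\tau)$.

Given $(Y_\gamma,W_\tau)$, estimate $\Psi S$ by its conditional mean plus
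$$
\sqrt{1-\gamma}\;\Gamma'\big(Y'-\EX[Y'\mid Y_\gamma,W_\tau]\big).
$$
This correction lowers the conditional mean squared error by
$$
2(1-\gamma)|\Gamma'|^2-(1-\gamma)\tr\Big(\Gamma'\big(I+(1-\gamma)C_X\big)(\Gamma')^\T\Big)\ge(1-\gamma)(1-a)|\Gamma'|^2,
$$
because $C_X\preceq aI$ on the range of $I-\Pi$. The optimal estimator does at least as well, and $(1-\gamma)(1-a)\ge1-3a$. Since $|\Psi|\le\sqrt N$, we get
$$
(1-3a)\langle|\Gamma'|^2\rangle\le\langle\tr(\Psi F)-\tr(\Psi F_1)\rangle\le\sqrt{Nb(\tau)}+\sqrt{Ne(1,\tau)}.
$$
Combining this with (\ref{gamma-prime}) and dividing by $Nx$ gives
\begin{equation} \label{pointwise}
(1-3a)\theta^2\le\sqrt{\frac{e(1,\tau)}{Nx^2}}+2\sqrt{\frac{b(\tau)}{Nx^2}}+7a^2.
\end{equation}

{\bf Step 4.} We take norms in (\ref{pointwise}), in the space $L^2([0,1/a],(1+\tau)d\tau)$. The norm of $\theta^2$ is at least $\sqrt{(1-a^2)/2}$, and the norm of the constant $1$ is at most $1/a$. By (\ref{b-bound}) and the triangle inequality,
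$$
\sqrt{\frac{\Delta(1)}{Nx^2}}\ge(1-3a)\sqrt{\frac{1-a^2}2}-2\sqrt{2a}-7a.
$$
Thus $\Delta(1)\ge Nx^2(\frac12-O(x^{1/8}))$, with an absolute implied constant. Finally, (\ref{deficit}) gives
$$
u(1)\le N\Big(x-\frac{x^2}2+\frac{x^3}3\Big)-\Delta(1)\le Nx\big(1-x+c_1x^{9/8}\big). \qedhere
$$
\end{proof}

We can now prove Theorem~\ref{sharp}, with $x_0=4^{-4}$. Let $K=\lceil x^{-3}\rceil$. The transmitter has a scalar input and no observations, and $G=K^{-1/2}(1,\dots,1)^\T\in\RR^K$, so that $s(P)=P$. Receiver $j$ observes the first $j$ coordinates of $Y$, which is equivalent to a scalar channel with power gain $\gamma_j=j/K$. The transmitter holds a standard Gaussian source with $\kappa=P/x^2$ letters per second.

In continuous time, send each letter uncoded for $1/\kappa$ seconds with power $P/\lambda$, and let the receivers quantize their linear estimates finely. This shows that the distortions $D_j=(1+\gamma_jx^2/\lambda)^{-1}$ form a point of $\cD(P/\lambda)$. They satisfy
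$$
\kappa(1-D_j)\ge\frac{\gamma_jP}{\lambda+x^2}.
$$

Suppose that this point lies in $\cD_\nu(P)$. A sampled code of duration $T$ maps $n=\lfloor\kappa T\rfloor$ letters to a vector $X\in\RR^N$, where $N=\nu T$ and $\EX|X|^2\le PT=Nx$. We may take $X$ to be bounded: replacing it by zero when it is very large changes the distortions arbitrarily little, since the decisions take finitely many values. The total distortion at receiver $j$ is at least $n-u(\gamma_j)$. So there is a code with
$$
u(\gamma_j)\ge\frac{\gamma_jNx}{\lambda+2x^2},\qquad j=1,\dots,K.
$$
The function $u$ is nondecreasing, and for every $\gamma\in[x^{1/4},1]$ some $\gamma_j$ lies in $[(1-x^2)\gamma,\gamma]$. Hence
$$
u(\gamma)\ge\gamma Nx\,\frac{1-x^2}{\lambda+2x^2}\ge\gamma Nx\big(1-(\lambda-1)-3x^2\big),\qquad\gamma\in[x^{1/4},1].
$$
If $\lambda-1\le x-3x^2$, then (\ref{robust}) holds, and Lemma~\ref{converse} gives $\lambda-1+3x^2\ge x-c_1x^{9/8}$. Otherwise $\lambda-1>x-3x^2$. In both cases $\lambda\ge1+x-(c_1+3)x^{9/8}$, which is the assertion. \qed

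\end{document}
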